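\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\catzero}{\mbox{\sc cat($0$)}}
\newcommand{\catone}{\mbox{\sc cat($1$)}}

\begin{document}

\title[SHY COUPLINGS: RIGIDITY AND FORESIGHT]{SHY COUPLINGS: RIGIDITY ON SMOOTH PLANAR DOMAINS WITH ONE HOLE, AND ESCAPE WITH FORESIGHT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coupling of two reflected Brownian motions is shy if, with positive probability, their distance stays bounded away from zero. We show that a smooth compact planar domain with exactly one hole carries a shy co-adapted coupling if and only if it has a rotational symmetry. On such a domain, a co-adapted pair that stays apart is almost surely asymptotic to a pair related by a rotation. This proves the symmetry conjecture of Bramson, Burdzy and Kendall for these domains. The proof uses simple pursuit in the \catzero\ universal cover. In contrast, on every smooth compact Euclidean domain of dimension at least two, any finite number of reflected Brownian motions with distinct starting points can be kept uniformly apart forever by a coupling that looks ahead for an arbitrarily short time.
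\end{abstract}

\maketitle

\section{Introduction}

We prove two theorems about whether one Brownian particle can evade another in a compact Euclidean domain with smooth reflecting boundary.
\begin{enumerate}
\item Suppose the coupling of the particles is \emph{co-adapted}, meaning that it does not look ahead, and the domain is planar with exactly one hole. Then almost surely either the particles have arbitrarily close encounters, or one becomes asymptotic to the image of the other under a nontrivial rotation of the domain (Theorem~\ref{thm:rigid}). So escape is possible exactly when there is a rotational symmetry.
\item Suppose the coupling has \emph{foresight}, meaning that it may look ahead for a fixed time $T>0$, however short. Then escape is possible on every such domain of dimension at least two, with probability one, and for any finite number of particles with distinct starting points (Theorem~\ref{thm:foresight}).
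\end{enumerate}

The arguments combine \catzero\ geometry with elementary stochastic calculus. The facts needed from each subject are listed in an appendix, so that a reader who knows only one of them can follow the proofs.

\subsection{Motivation}

Alexander, Bishop and Ghrist \cite{ABG} asked how the geometry and topology of a playing field decide an equal-speed pursuit game. They showed that a pursuer who simply heads for the evader wins on compact \catzero\ domains. On a compact \catone\ domain, an evader who starts at distance less than $\pi$ and escapes must lead the pursuer near longer and longer pieces of a complete local geodesic.

Benjamini, Burdzy and Chen \cite{BBC} introduced the stochastic counterpart of escape. They called a coupling of two reflected Brownian motions \emph{shy} if the infimum of their distance is positive with positive probability. In a round annulus, a Brownian path and its rotated copy are an example. Shy co-adapted couplings were ruled out on large classes of convex domains in \cite{BBC,Ken}. Bramson, Burdzy and Kendall then showed that a winning strategy for a deterministic pursuer rules them out. In this way they treated sufficiently regular \catzero\ domains, including all smooth simply connected planar ones \cite{BBK1}, and domains whose loops can be shortened at a uniform rate \cite{BBK2}. They conjectured that whenever a bounded domain has a shy co-adapted coupling, it has one given by a rigid symmetry \cite[Section 5]{BBK1}.

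A single hole defeats the deterministic pursuer, since the evader can run around it forever. Some special domains with a winning evader and no shy co-adapted coupling were built in \cite[Section 6]{BBK2} by attaching a large appendage. But these papers leave open even the disc with an off-centre round hole. Theorem~\ref{thm:rigid} settles the conjecture for all smooth planar domains with one hole, and describes the long-term behavior of every shy co-adapted coupling on them. We do not settle the case of smooth planar domains with more holes.

Our starting point is the limit geodesic of \cite{ABG}. Brownian noise forces pursuer and evader to experience the same curvature along it (Section~\ref{sec:curv}). From this we deduce that neither can lap the other (Section~\ref{sec:pass}). Their angular separation is then a convergent martingale, and its limit determines the symmetry (Section~\ref{sec:hole}).

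All the nonexistence theorems just mentioned assume co-adaptedness. Theorem~\ref{thm:foresight} shows that this assumption is essential, even for a round disc. Its deterministic ingredient is the idea, known from offline pursuit games \cite{DSZ,BKNS}, that an evader who knows the pursuer's route always has a large set of safe positions within reach. Couplings of many random walks that avoid one another were studied in \cite{AHMWW}.

\section{Couplings as pursuit games}\label{sec:games}

A coupling that stays in a closed set of pairs gives either player a way to remain in that set, whatever the other does.

\subsection{Definitions}

A \emph{smooth domain} is a compact connected $n$-dimensional $C^\infty$ submanifold with boundary $\D\subset\R^n$. Its length metric is $d$. Brownian motion on $\D$ is always normally reflected.

\begin{definition}
A \emph{coupling} is a joint realization of several Brownian motions on $\D$. It is \emph{non-anticipating at time $t$} if, conditionally on the past of all the particles up to time $t$, each one continues as a Brownian motion from its current position. It is \emph{co-adapted} if this holds for every $t\ge0$. It has \emph{foresight $T$} if this holds for $t=0,T,2T,\dots$.
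\end{definition}

\begin{definition}
A compact set $Z\subset\D\times\D$ is \emph{viable} if from each point of $Z$ there starts a co-adapted coupling that almost surely stays in $Z$ forever.
\end{definition}

\subsection{Viable sets and pursuit}

\begin{lemma}\label{lem:kernel}
Every compact $C\subset\D\times\D$ has a largest viable subset $Z(C)$, possibly empty.
\begin{enumerate}
\item[(a)] Let $(X,Y)$ be co-adapted. Almost surely on the event that $(X_t,Y_t)\in C$ for all large $t$, the set $Z(C)$ is nonempty and the distance from $(X_t,Y_t)$ to it tends to $0$.
\item[(b)] If compact sets $C_i$ decrease to $C$, then $Z(C_i)$ decreases to $Z(C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_s$ be the closed event that the pair stays in $C$ from time $s$ on. Let $p(x,y)$ be the supremum of the probability of $A_0$ over co-adapted couplings starting at $(x,y)$. The laws of co-adapted couplings form a weakly compact set, so the supremum is attained and $p$ is upper semicontinuous. Put $Z(C)=\{p=1\}$. This compact set contains every viable subset of $C$.

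For any co-adapted coupling, with filtration $\mathcal F_t$,
\[
\Prob(A_s\mid\mathcal F_t)\le p(X_t,Y_t)\qquad(t\ge s).
\]
Thus a coupling with $\Prob(A_0)=1$ stays in $Z(C)$, and $Z(C)$ is viable. In general, L\'evy's zero--one law gives $p(X_t,Y_t)\to1$ along rational times, almost surely on $A_s$. Semicontinuity of $p$ and continuity of the paths give (a). For (b), start at a point of $\bigcap Z(C_i)$ and take a weak limit of couplings that stay in $C_i$.
\end{proof}

The next lemma is a form of the passage from couplings to pursuit in \cite{BBC,BBK1}.

\begin{lemma}\label{lem:drive}
Let $Z$ be viable and $(x,y)\in Z$. For every $1$-Lipschitz path $x(t)$ starting at $x$, there is a $1$-Lipschitz path $y(t)$ starting at $y$ with $(x(t),y(t))\in Z$ for all $t$. The same holds with the roles exchanged.
\end{lemma}

\begin{proof}
Fix $x'\in\D$ and an open ball $G$ about it. Let $A$ be the compact set of second coordinates of the pairs in $Z\cap(\overline G\times\D)$. A coupling that starts at $(x,y)$ and stays in $Z$ has $\Prob(X_t\in G)\le\Prob(Y_t\in A)$. Letting $t\to0$ and using \eqref{eq:ld}, we get $d(y,A)\le d(x,x')$. Shrinking $G$ gives a point $y'$ with
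\[
(x',y')\in Z,\qquad d(y,y')\le d(x,x').
\]
Apply this successively along a partition of the path $x(t)$, and join the resulting points by geodesics. As the mesh tends to $0$, the Arzel\`a--Ascoli theorem gives $y(t)$.
\end{proof}

We say that we \emph{drive} $x$ along the given path, and that $y$ \emph{responds}. By path lifting, the lemma also holds for the full preimage of $Z$ in $M\times M$, where $M$ is a covering space of $\D$.

\section{Escape on domains with one hole}\label{sec:hole}

In this section and the next two, $\D\subset\R^2$ is a smooth domain with exactly one hole. The proof of the main theorem uses the fact that neither particle can lap the other, which will be proved as Theorem~\ref{thm:pass}.

\begin{theorem}\label{thm:rigid}
Let $\D$ be a smooth planar domain with exactly one hole.
\begin{enumerate}
\item[(a)] Let $(X,Y)$ be a co-adapted coupling on $\D$. Almost surely on the event $\liminf_{t\to\infty}|X_t-Y_t|>0$, there is a rotation $g\ne\mathrm{id}$, possibly random, such that
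\[
g(\D)=\D\qquad\text{and}\qquad |Y_t-g(X_t)|\to0 .
\]
\item[(b)] There is a shy co-adapted coupling on $\D$ if and only if $\D$ is invariant under a rotation other than the identity.
\end{enumerate}
\end{theorem}

\begin{ex}
Remove from a round disc a smaller open disc, not concentric with it, whose closure lies in its interior. An evader escapes simple pursuit by running around the hole. Nevertheless every co-adapted coupling has $\liminf|X_t-Y_t|=0$ almost surely, however small the eccentricity.
\end{ex}

\subsection{The universal cover}

The universal cover $M$ of $\D$ is a proper \catzero\ space. We write $d$ for its metric, and use the Euclidean coordinates of $\D$ locally. A generator $\theta$ of the deck group acts freely and cocompactly, so it has an axis $\gamma:\R\to M$, with $\theta\gamma(t)=\gamma(t+L)$. Let $\Gamma$ be the image of $\gamma$.

\emph{The axis is the only geodesic line in $M$.} Indeed, $M$ lies within bounded distance of $\Gamma$, so another line would bound a flat strip with $\Gamma$. The middle line of the strip would avoid $\partial M$, by invariance of domain. It would therefore project to a complete straight line in the bounded set $\D$.

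For $z\in M$, let $\gamma(\lambda(z))$ be the nearest point of $\Gamma$. The geodesic from that point to $z$ is the \emph{perpendicular} of $z$, and $\lambda$ is constant along it. The \emph{lead} of $y$ over $x$ is
\[
\Delta(x,y)=\lambda(y)-\lambda(x).
\]

There is also a conformal coordinate. Since $\D$ is conformally a round annulus, we may identify $M$ with a strip $\{0\le\operatorname{Im}w\le H\}$ so that $\theta w=w+2\pi$ and the covering map $P$ onto $\D$ is holomorphic. The map $P$ is smooth, with $P'\ne0$, up to the boundary. The function $h=\operatorname{Re}w$ is harmonic with zero normal derivative on $\partial M$, and $|\nabla h|=1/|P'|$. It is defined modulo $2\pi$ on $\D$. The difference $h-2\pi\lambda/L$ is $\theta$-invariant, hence bounded.

\subsection{From constant lead to symmetry}

\begin{lemma}\label{lem:graph}
Let $Z$ be a nonempty viable set on which $h(y)-h(x)\equiv c\pmod{2\pi}$. Then $Z$ is the graph of a rotation, possibly the identity, that preserves $\D$.
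\end{lemma}

\begin{proof}
Take $(x,y)\in Z$ and drive $x$ at unit speed along the gradient line of $h$. The response must increase $h$ at the same rate, so $|\nabla h(y)|\ge|\nabla h(x)|$. Exchanging roles gives
\begin{equation}\label{eq:speed}
|\nabla h(x)|=|\nabla h(y)|\qquad\text{on }Z.
\end{equation}
Hence the response must itself follow a gradient line at unit speed.

The gradient lines are the horizontal lines of the strip. If $x$ and $y$ lie at heights $v$ and $v'$, then \eqref{eq:speed} gives $|P'(t+iv)|=|P'(t+c+iv')|$ for all real $t$. So $I(v)=I(v')$, where
\[
I(v)=\int_0^{2\pi}\log|P'(t+iv)|\,dt .
\]
By the Cauchy--Riemann equations, $-dI/dv$ is the total signed curvature of the simple closed curve $t\mapsto P(t+iv)$, which is $\pm2\pi$. Thus $I$ is strictly monotone and $v=v'$.

Every pair in $Z$ therefore has the form $(P(w),P(w+c))$. Every $w$ occurs, because $x$ can be driven anywhere. By \eqref{eq:speed}, the holomorphic function $P'(w+c)/P'(w)$ has modulus $1$, so it is constant. Hence $P(w+c)=g(P(w))$ for an orientation-preserving rigid motion $g$. It preserves the bounded set $\D$, so it is a rotation.
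\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}, assuming Theorem \ref{thm:pass}]
For $\epsilon>0$ and a compact interval $J$, put
\[
C_\epsilon=\{(x,y):|x-y|\ge\epsilon\},\qquad
C_{\epsilon,J}=C_\epsilon\cap\{h(y)-h(x)\in J+2\pi\mathbb Z\}.
\]
Outside one null set, Lemma~\ref{lem:kernel}(a) applies to all these sets with $\epsilon$ and the endpoints of $J$ rational. Lift $X$ and $Y$ to $M$. Then $N_t=h(Y_t)-h(X_t)$ is a continuous local martingale.

On the event in (a), the pair eventually stays in some $C_\epsilon$, so it approaches $Z(C_\epsilon)$. This viable set is symmetric in its two coordinates and misses the diagonal. By Theorem~\ref{thm:pass}, the lead is bounded, and hence so is $N_t$. A continuous local martingale converges almost surely on the event that it is bounded. Let $c$ be the limit.

The pair now approaches $Z(C_{\epsilon,J})$ for every rational interval $J$ with $c$ in its interior. By Lemma~\ref{lem:kernel}(b), it approaches $Z(C_{\epsilon,\{c\}})$. By Lemma~\ref{lem:graph}, this set is the graph of a rotation preserving $\D$, and it misses the diagonal. This proves (a) and the necessity in (b).

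Conversely, let a rotation $g\ne\mathrm{id}$ preserve $\D$. It preserves the closed hole, which contains its centre by Brouwer's theorem. The centre is not on $\partial\D$, since $g$ would fix the inward normal there. So $g$ has no fixed point in $\D$, and $Y=g(X)$ is a shy co-adapted coupling.
\end{proof}

\begin{ex}
Shyness need not come from a symmetry once corners and a second hole are both allowed. Remove from $[-2,2]\times[-1,1]$ the open discs of radius $1/2$ about $(\pm1,0)$. Every rigid symmetry of this domain fixes the origin. Let $U$ be reflected Brownian motion in the right half, and let $V$ be its image under the half-turn about $(1,0)$. Reflect each excursion of $U$, and each excursion of $V$, from the vertical axis in that axis, independently with probability $1/2$. The result is a co-adapted pair on the whole domain, with distance at least $|U-V|\ge1$.
\end{ex}

\section{Curvature of the escape route}\label{sec:curv}

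In this section and the next, $Z\subset\D\times\D$ is a nonempty viable set that is symmetric in its coordinates and misses the diagonal. Its full preimage in $M\times M$ is $\tZ$, and
\[
m=\min_Z d=\min_{\tZ}d>0 .
\]
We show that the bending of $\Gamma$ repeats with period $m$.

Let $\rho$ be the signed distance to the boundary, positive inside. The \emph{collar} is a set $\{|\rho|\le\rho_0\}$ such that $\rho$ is smooth where $|\rho|<2\rho_0$. There we write $\nu=\nabla\rho$, and $\bar z=z-\rho(z)\nu(z)$ for the nearest boundary point.

\begin{definition}
A \emph{bend} of a geodesic $\sigma$ is a nonempty open interval on which $\sigma$ lies in $\partial M$ and its Euclidean curvature $|\sigma''|=\Hess\rho(\sigma',\sigma')$ is positive.
\end{definition}

\begin{theorem}\label{thm:period}
With $Z$ and $m$ as above:
\begin{enumerate}
\item[(a)] The pairs of $\tZ$ at distance $m$ are exactly the pairs $(\gamma(t),\gamma(t\pm m))$.
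\item[(b)] Translation by $\pm m$ carries bends of $\gamma$ to bends, and preserves the curvature on them.
\end{enumerate}
\end{theorem}

The idea of (b) is that a runner at height $u$ above a bend of curvature $k$ loses about $c(k)u^{3/2}$ in getting around it, where
\[
c(k)=\tfrac23\sqrt{2k}.
\]
A Brownian particle reaches height about $t^{1/2}$ in time $t$, so it loses an amount of order $t^{3/4}$. No coupling can recover more than $O(t)$ on average. Thus the pursuer must lose at least as much as the evader. We need two lemmas.

\begin{lemma}\label{lem:bend}
Let $\sigma:[0,\ell]\to M$ be a geodesic.
\begin{enumerate}
\item[(a)] Suppose $\sigma$ lies in the collar and $\Hess\rho(\sigma',\sigma')\ge k>0$. Then $\psi=\rho\circ\sigma$ is convex, and $\psi''\ge k$ where $\psi>0$. Its zero set is connected, and is nonempty if $\max\psi<k\ell^2/8$.
\item[(b)] If $\sigma$ is not a straight segment, it has a bend.
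\item[(c)] If $t$ lies in a bend of $\sigma$, then every geodesic sufficiently close to $\sigma$ passes through $\sigma(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi$ is $C^{1,1}$. Off the boundary $\sigma$ is straight, so $\psi''=\Hess\rho(\sigma',\sigma')$, while $\psi''=0$ almost everywhere on the zero set. This gives (a).

If $\sigma$ is not straight, the times at which it lies in $\partial M$ with $\Hess\rho(\sigma',\sigma')>0$ have positive measure. Applying (a) near a non-isolated such time gives (b).

For (c), choose a small interval $[t-3b,t+3b]$ inside the bend. A nearby geodesic is $C^1$-close to $\sigma$. By (a) it touches $\partial M$ in the first and last thirds of this interval, and runs along $\partial M$ in between. Since $\partial M$ is one-dimensional, it passes through $\sigma(t)$.
\end{proof}

\begin{lemma}\label{lem:var}
Fix $\delta>0$. There is a constant $C$ such that the following holds for small $r$. Let $\sigma:[0,\ell]\to M$ be a geodesic in the collar with $\delta/2\le\ell\le2\delta$, and let $d(z,\sigma(0))\le r$. Let $\phi$ be a monotone Lipschitz function on $[0,\ell]$ with
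\[
\phi(0)=\rho(z)-\rho(\sigma(0)),\qquad \phi(\ell)=0,\qquad \rho\circ\sigma+\phi\ge0 .
\]
Then
\[
d(z,\sigma(\ell))\le \ell-\ip{z-\sigma(0)}{\sigma'(0)}
+\int_0^\ell\Bigl(|\sigma''|\phi+\tfrac12\phi'^2\Bigr)+Cr^2 .
\]
\end{lemma}

\begin{proof}
Put $\xi=z-\sigma(0)$ and $\nu_s=\nu(\sigma(s))$. Let $\xi_s$ be the component of $\xi$ orthogonal to $\nu_s$. The vector $b=\xi-\xi_0-\phi(0)\nu_0$ is $O(r^2)$. Define
\[
V(s)=\phi(s)\nu_s+(1-s/\ell)(\xi_s+b).
\]
Then $V(0)=\xi$ and $V(\ell)=0$. Also
\[
|V|=O(r),\qquad \ip{V}{\nu_s}=\phi+O(r^2),\qquad V'=\phi'\nu_s+O(r),\qquad \textstyle\int|\phi'|\le r .
\]
Integrate the inequality $|\sigma'+V'|\le1+\ip{\sigma'}{V'}+\frac12|V'|^2$, and integrate by parts using $\sigma''=-|\sigma''|\nu_s$. This shows that the length of $\sigma+V$ satisfies the stated bound. Moreover
\[
\rho(\sigma+V)\ge\rho\circ\sigma+\phi-O(r^2)\ge-O(r^2).
\]
So nearest-point projection of this path into the domain adds only $O(r^2)$ to its length. The projected path is close to $\sigma$, and joins $z$ to $\sigma(\ell)$ in $M$.
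\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:period}]
For (a), take $(x,y)\in\tZ$ at distance $m$. Drive $x$ along the geodesic to $y$, then along the trail of the response, and so on. The resulting path is $1$-Lipschitz, and its points at parameter distance $m$ form pairs in $\tZ$. So it is a local geodesic, hence a geodesic ray. Driving $y$ toward $x$ extends it to a line, which must be $\Gamma$. Together with the symmetry of $Z$, this proves (a).

For (b), let $\kappa(t)$ be the positive part of $\Hess\rho(\gamma'(t),\gamma'(t))$ if $\gamma(t)\in\partial M$, and $0$ otherwise. It suffices to show that $\kappa(t-m)\ge\kappa(t)$ whenever $t$ lies in a bend, since the same argument applies with $\gamma$ reversed. Take $t=m$, and suppose instead that
\[
\kappa(0)<k_0<k_1<\kappa(m).
\]
Write $x_0=\gamma(0)$, $y_0=\gamma(m)$, $e_0=\gamma'(0)$ and $e_1=\gamma'(m)$. Choose $\delta<m/2$ so that $|\gamma''|\le k_0$ on $[0,\delta]$ and $\kappa>k_1$ on $[m-\delta,m+\delta]$. We also require $\gamma[0,\delta]$ to lie in the collar if $x_0\in\partial M$, and in an interior disc otherwise.

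Let $(x,y)\in\tZ$, with $r=d(x,x_0)+d(y,y_0)$ small. Put $u=\rho(x)$ and $v=\rho(y)$. If $x_0$ is an interior point, we instead put $u=0$ and $\bar x=x$.

\emph{The pursuer's loss.} If $x_0\in\partial M$, apply Lemma~\ref{lem:var} to $\gamma|_{[0,\delta]}$ with $z=x$ and $\phi(s)=\frac12k_0(\sqrt{2u/k_0}-s)_+^2$. Since $\ip{x-\bar x}{e_0}=O(r^2)$, we get
\begin{equation}\label{eq:pursuer}
d(x,\gamma(\delta))\le\delta-\ip{\bar x-x_0}{e_0}+c(k_0)u^{3/2}+O(r^2).
\end{equation}
If $x_0$ is interior, this is the Taylor expansion of Euclidean distance.

\emph{The evader's loss.} Drive $x$ along the geodesic to $\gamma(\delta)$, and let the response end at $y'$. Let $\sigma$ be the geodesic from $y$ to $y'$. Its length $\ell$ is at most $d(x,\gamma(\delta))$. As $r\to0$, every limit of $y'$ is within $\delta$ of $y_0$ and is paired with $\gamma(\delta)$ in $\tZ$. By (a), it is $\gamma(m+\delta)$. Thus $\sigma$ converges in $C^1$ to $\gamma|_{[m,m+\delta]}$.

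By Lemma~\ref{lem:bend}(a), for small $r$ the function $\psi=\rho\circ\sigma$ has a first zero $a$. It decreases on $[0,a]$ from $v$ to $0$, with $\psi''\ge k_1$. Apply Lemma~\ref{lem:var} with $z=\bar y$, taking $\phi=-\psi$ on $[0,a]$ and $\phi=0$ afterwards. Since $\sigma$ is straight on $[0,a]$,
\begin{align}
d(\bar y,y')&\le\ell+\psi(0)\psi'(0)+\tfrac12\int_0^a\psi'^2+O(r^2)\notag\\
&=\ell-\int_0^a\bigl(\tfrac12\psi'^2+\psi\psi''\bigr)+O(r^2)\notag\\
&\le\ell-\int_0^a\sqrt{2k_1\psi}\,|\psi'|+O(r^2)
=\ell-c(k_1)v^{3/2}+O(r^2).\label{eq:evader}
\end{align}

\emph{Comparison.} Lemma~\ref{lem:var} with $\phi=0$ also gives
\[
d(\gamma(m-\delta),\bar y)\le\delta+\ip{\bar y-y_0}{e_1}+O(r^2).
\]
Since $(\gamma(\delta),y')\in\tZ$,
\[
m\le (m-2\delta)+d(\gamma(m-\delta),\bar y)+d(\bar y,y').
\]
Combining these inequalities with \eqref{eq:pursuer} and \eqref{eq:evader}, we obtain
\begin{equation}\label{eq:key}
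f_1(y)-f_0(x)\ge c(k_1)v^{3/2}-c(k_0)u^{3/2}-C\bigl(|x-x_0|^2+|y-y_0|^2\bigr),
\end{equation}
where $f_0(x)=\ip{\bar x-x_0}{e_0}$ and $f_1(y)=\ip{\bar y-y_0}{e_1}$.

Now project to $\D$. The functions $f_0,f_1$ extend from neighborhoods of $x_0,y_0$ to smooth functions on $\D$ with zero normal derivative: use a cutoff depending only on $\rho$, or an interior cutoff for $f_0$ if $x_0$ is interior. After enlarging $C$, inequality \eqref{eq:key} holds on all of $Z$.

Run a coupling from $(x_0,y_0)$ that stays in $Z$, and take expectations in \eqref{eq:key} at time $t$. By It\^o's formula the left side gives $O(t)$. By \eqref{eq:moments} the right side gives at least
\[
\bigl(c(k_1)-c(k_0)\bigr)\beta\,t^{3/4}-o(t^{3/4}),
\]
with $\beta>0$. This is impossible for small $t$.
\end{proof}

\section{Passing}\label{sec:pass}

The following theorem completes the proof of Theorem~\ref{thm:rigid}.

\begin{theorem}\label{thm:pass}
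Let $\D$ be a smooth planar domain with one hole, and let $Z$ be a nonempty symmetric viable set that misses the diagonal. Along any continuous path $[0,\infty)\to M\times M$ whose distance from $\tZ$ tends to $0$, the lead $\Delta$ is bounded.
\end{theorem}

First we let the pursuer chase a shadow of the evader.

\begin{lemma}\label{lem:shadow}
If $(x,y)\in\tZ$, then each of $x,y$ is at distance at least $m$ from the perpendicular of the other. In particular, $|\Delta(x,y)|\ge m$ if either point lies on $\Gamma$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $F_s(y)$ be the point on the perpendicular of $y$ at distance $s\,d(y,\Gamma)$ from $\Gamma$. By convexity of the metric, $F_s$ is $1$-Lipschitz, and it commutes with $\theta$. Put
\[
\mu(s)=\min_{(x,y)\in\tZ}d(x,F_s(y)).
\]
The minimum exists by cocompactness. The function $\mu$ is continuous, and $\mu(1)=m$. If the lemma fails, there is therefore an $s>0$ with $0<\mu(s)<m$.

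Start at a minimizing pair. Drive $x$ along the geodesic to $F_s(y)$, and then along the trail of $F_s(y(t))$, as in the proof of Theorem~\ref{thm:period}(a). We obtain a geodesic ray $x(t)$ with
\[
x(t+\mu(s))=F_s(y(t)),\qquad (x(t),y(t))\in\tZ .
\]
Let $t\to\infty$, translate back by powers of $\theta$, and pass to a subsequence. The ray converges to a line, which is $\Gamma$. So there is a pair $(x,y)\in\tZ$ with $F_s(y)\in\Gamma$ and $d(x,F_s(y))=\mu(s)$. Since $s>0$, this forces $y=F_s(y)$. Then $d(x,y)<m$, a contradiction.
\end{proof}

The axis projects to a closed curve, so it has a bend by Lemma~\ref{lem:bend}(b). By Theorem~\ref{thm:period}, the translates of this bend by all multiples of $m$ are bends. Fix $m'\in(0,m)$ so that every open interval of length $m'$ meets a bend.

The perpendicular of a point $z\notin\Gamma$ leaves the $C^1$ curve $\Gamma$ at a right angle, either to the left or to the right. We call this the \emph{side} of $z$. Perpendiculars vary continuously in $C^1$, so the side is constant on each component of $M\setminus\Gamma$.

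\begin{lemma}\label{lem:three}
Let $U$ and $V$ be components of $M\setminus\Gamma$. On $\tZ\cap(U\times V)$ the lead omits at least one of the values $-m',0,m'$.
\end{lemma}

\begin{proof}
Suppose all three occur. Choose $(x,y)\in\tZ\cap(U\times V)$ with $\lambda(x)=\lambda(y)=p$.

\emph{Opposite sides.} Consider the intervals $J=\lambda(U)$ and $J'=\lambda(V)$. For $t\in J\cap J'$, perpendiculars leave $\gamma(t)$ in both normal directions, so $\gamma(t)\notin\partial M$. Hence $J\cap J'$ meets no bend and has length less than $m'$. That length is the least of the four numbers
\[
\sup J-\inf J,\quad \sup J'-\inf J',\quad \sup J'-\inf J,\quad \sup J-\inf J' .
\]
The last two are at least $m'$, since the leads $\pm m'$ occur. So one of the two intervals, say $J'$, is shorter than $m'$.

Drive $x$ down its perpendicular, and stop when either player first meets $\Gamma$. At that moment $\lambda(x)=p\in J'$ and $\lambda(y)\in\overline{J'}$. Thus $|\Delta|<m$, contrary to Lemma~\ref{lem:shadow}.

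\emph{The same side.} Let $Q$ be the closed set consisting of $\gamma(p)$ and all points on that side with $\lambda=p$. Let $S\subset Q$ consist of the points whose perpendiculars are straight, including $\gamma(p)$. Of any two points of $S$, one lies on the perpendicular of the other. So $\tZ$ misses $S\times S$, by Lemma~\ref{lem:shadow}.

Every $z\in Q\setminus S$ is interior to $Q$ in $M$. Indeed, by Lemma~\ref{lem:bend}(b) and (c), the perpendiculars of nearby points meet that of $z$, so these points also have $\lambda=p$.

Starting from $(x,y)\in Q\times Q$, drive $x$ down its perpendicular. By Lemma~\ref{lem:shadow}, the response cannot remain in $Q$ until $x$ reaches $\Gamma$. At its exit time from $Q$ it lies in $S$. This gives a pair of $\tZ$ in $Q\times S$. Now drive $y$ down its perpendicular, which lies in $S$. The same argument gives a pair of $\tZ$ in $S\times S$, a contradiction.
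\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pass}]
If the lead is unbounded, it crosses intervals $[jL-m',jL+m']$, with $j\in\mathbb Z$, at arbitrarily late times. Apply $\theta^{-j}$ to the second coordinate; this preserves $\tZ$. We obtain paths $\alpha_i$ in $\{|\Delta|\le m'\}$, each attaining all three leads $-m',0,m'$, whose greatest distance from $\tZ$ tends to $0$.

The set $\{|\Delta|\le m'\}$ is compact modulo the diagonal action of $\theta$. So for large $i$ neither coordinate of $\alpha_i$ meets $\Gamma$, since otherwise a limit would contradict Lemma~\ref{lem:shadow}. Thus $\alpha_i$ lies in a product $U_i\times V_i$ of components of $M\setminus\Gamma$.

Fix one of the three values, and choose a point of $\alpha_i$ with that lead. After translation and passage to a subsequence, these points converge to a pair in $\tZ$ with the same lead. Neither member of this pair lies on $\Gamma$, and components are open. Hence the value occurs on $\tZ\cap(U_i\times V_i)$ for all large $i$ in the subsequence. Doing this for the three values in turn contradicts Lemma~\ref{lem:three}.
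\end{proof}

\section{Escape with foresight}\label{sec:foresight}

We return to arbitrary smooth domains. Once the coupling may look ahead, the shape of the domain no longer decides the outcome.

\begin{theorem}\label{thm:foresight}
Let $\D\subset\R^n$ be a smooth domain with $n\ge2$. Let $T>0$, and let $x_1,\dots,x_N\in\D$ be distinct. There are $\epsilon>0$ and a coupling with foresight $T$ of Brownian motions $X^i$ starting at $x_i$, such that almost surely
\[
|X^i_t-X^j_t|\ge\epsilon\qquad\text{for all }t\ge0\text{ and }i\ne j .
\]
\end{theorem}

The restriction $n\ge2$ is necessary: on an interval, each particle visits both ends, so any two must meet.

We construct the coupling one time block at a time. We start with independent particles, discard the outcomes with a close encounter, and reweight the rest to restore the marginal laws. The difficulty is that every path needs partners, including a path that sweeps the whole domain many times at great speed.

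\subsection{Restoring the marginals}

\begin{lemma}\label{lem:weight}
Let $\omega_1,\dots,\omega_N$ be independent random elements, let $A$ be an event determined by them, and put $q_i=\Prob(A\mid\omega_i)$. Suppose $q_i>0$ almost surely and
\begin{equation}\label{eq:criterion}
\E\,\frac{1-q_i}{q_i^2}<\frac1{N^2}\qquad(1\le i\le N).
\end{equation}
Then there is a probability measure concentrated on $A$ under which each $\omega_i$ keeps its law.
\end{lemma}

\begin{proof}
On $N$-tuples of square-integrable functions $u_i(\omega_i)$, define
\[
(Ku)_i=q_i^{-1}\sum_{j\ne i}\E\bigl[\mathbf 1_{A^c}\,u_j\mid\omega_i\bigr].
\]
By independence and the Cauchy--Schwarz inequality, each conditional expectation is at most $\sqrt{1-q_i}\,\|u_j\|_2$ in absolute value. So $K$ has norm less than $1$ for the norm $\max_i\|u_i\|_2$. Let $b_i=(1-q_i)/q_i$, which is square-integrable. Then $u=\sum_{k\ge0}K^kb$ is nonnegative and satisfies $u=b+Ku$.

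For the weight $W=\mathbf 1_A(1+\sum_ju_j)$, this equation gives
\[
\E[W\mid\omega_i]=q_i+q_iu_i+\sum_{j\ne i}\E u_j-q_i(Ku)_i=1+\sum_{j\ne i}\E u_j .
\]
The right side is constant, so $W/\E W$ is the density of the required measure.
\end{proof}

\subsection{A slow evader}

To verify \eqref{eq:criterion}, we show that dodging a wild path is far less improbable than following it. The reason is that an evader who knows the pursuer's route needs only a small fraction of the pursuer's speed; compare \cite{DSZ,BKNS}.

\begin{lemma}\label{lem:slow}
Let $n\ge2$, $a>0$ and $0<\eta\le1$. There is $b>0$ such that, for every Lipschitz path $\xi:[0,T]\to\R^n$, there is a Lipschitz path $z$ with
\[
|z|\le a,\qquad |z-\xi|\ge b,\qquad |z'|\le\eta|\xi'|\ \text{ almost everywhere}.
\]
\end{lemma}

\begin{proof}
Parametrize $\xi$ by arclength, extend it by a constant, and divide time into windows of length $S=2a/\eta$. Let $B$ be the closed ball of radius $a$ about $0$, with volume normalized to $1$. Call $(p,q)\in B\times B$ \emph{bad} for a window if the uniform straight run from $p$ to $q$ during that window is at some moment closer than $b$ to the pursuer. All these runs have speed at most $\eta$.

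For independent uniform $p,q$, the position of the runner at any fixed time has density at most $2^n$ in $B$. A bad run is within $3b$ of the pursuer at one of at most $S/b+2$ times spaced at most $b$ apart. So the bad pairs have measure at most
\[
(S/b+2)(6b/a)^n .
\]
Since $n\ge2$, we can choose $b$ to make this at most $1/4$.

Let $R_0=B$. Let $R_{j+1}$ be the compact set of points reachable from $R_j$ during the next window by a run that is not bad. All pairs in $R_j\times(B\setminus R_{j+1})$ are bad. Hence, by induction, every $R_j$ has volume at least $1/2$. Tracing back from a point of the last $R_j$ gives $z$.
\end{proof}

Next we bound the energy of a Brownian path seen at a fixed scale $\epsilon$. Put $\tau_0=0$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $|X-X_{\tau_k}|=\epsilon$, or $\tau_k+T$ if that is earlier. Let $X^{(\epsilon)}$ be the piecewise linear path in $\R^n$ that agrees with $X$ at these times. Then $|X^{(\epsilon)}-X|\le2\epsilon$. Put
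\[
\mathcal E_\epsilon=\int_0^T|(X^{(\epsilon)})'|^2 .
\]

\begin{lemma}\label{lem:energy}
For every $\epsilon>0$, the expectation $\E\exp(\mathcal E_\epsilon/8)$ is bounded uniformly in the starting point.
\end{lemma}

\begin{proof}
Write $t_k=\tau_{k+1}-\tau_k$. By \eqref{eq:exit}, $\E\exp(\epsilon^2/(6t_0))$ is uniformly bounded, and $\E\exp(-\Lambda t_0)\to0$ uniformly as $\Lambda\to\infty$. By H\"older's inequality there is $\Lambda$ such that
\[
\E\exp\bigl(\epsilon^2/(8t_0)-\Lambda t_0\bigr)\le1
\]
for every starting point. By the strong Markov property, the partial products of the factors $\exp(\epsilon^2/(8t_k)-\Lambda t_k)$ form a supermartingale. Stop it when $\tau_k$ first reaches or exceeds $T$. At that point $\sum t_k\le2T$ and $\mathcal E_\epsilon\le\sum\epsilon^2/t_k$. Hence $\E\exp(\mathcal E_\epsilon/8)\le e^{2\Lambda T}$.
\end{proof}

Call a configuration of $N$ points \emph{$r$-separated} if their Euclidean distances are at least $r$. Take $r$ so small that the interior of $\D$ contains $N$ \emph{stations} that are $5r$-separated. Run $N$ independent Brownian motions on $[0,T]$. Let $A_\epsilon$ be the event that they are $\epsilon$-separated throughout and $r$-separated at time $T$. Put
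\[
q_{i,\epsilon}=\Prob(A_\epsilon\mid X^i).
\]

\begin{prop}\label{prop:moment}
For each such $r$ there is $\epsilon>0$ for which $\E\,q_{i,\epsilon}^{-4}$ is bounded, uniformly in $i$ and in the $r$-separated starting configuration.
\end{prop}

\begin{proof}
The probability $q_{i,\epsilon}$ increases as $\epsilon$ decreases. By compactness, it suffices to treat $i=1$ and $r$-separated starting configurations near a fixed one, $(y_1,\dots,y_N)$. We regard $X=X^1$ as the pursuer and the others as evaders. Fix $\eta$ and $\alpha$ by
\begin{equation}\label{eq:constants}
8N\eta^2=\tfrac18,\qquad 36N\alpha^2=\tfrac18(r/4)^2 .
\end{equation}
We allow each starting point to be within $d$-distance $\alpha$ of $y_j$.

For $j\ge2$, choose an interior point $y_j'$ with $d(y_j,y_j')<\alpha$. The space of configurations of distinct points in the interior of $\D$ is connected, since $n\ge2$. So, for each choice of one station to omit, we can fix Lipschitz \emph{guides} $\sigma_j:[0,T]\to\operatorname{int}\D$ that equal $y_j'$ on $[0,T/2]$, never collide, and end at the other stations. Choose $a<\alpha$ so that, in each of these finitely many systems, the guides are always at least $4a$ from one another and from $\partial\D$. Take $b$ from Lemma~\ref{lem:slow}, and put $\epsilon=\min(a/2,b/4)$.

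Now fix the path $X$. At most one station is within $2r$ of $X_T$; use a system of guides that avoids it. Lemma~\ref{lem:slow}, applied to $\xi=X^{(\epsilon)}-\sigma_j$, gives a path $z_j$. Let $\tau$ be the first time at which $|X-X_0|=r/4$, or $T/2$ if that is earlier. Define a \emph{target} $\phi_j$ for the $j$th evader as follows. On $[\tau,T]$ it is $\sigma_j+z_j$. On $[0,\tau]$ it is a constant-speed geodesic from the starting point to $\sigma_j(\tau)+z_j(\tau)$, of length at most $3\alpha$. Then
\begin{equation}\label{eq:target}
\int_0^T|\phi_j'|^2\le 9\alpha^2/\tau+2\eta^2\mathcal E_\epsilon+C,
\end{equation}
where $C$ depends only on the guides.

If every evader stays within $\epsilon$ of its target, then $A_\epsilon$ occurs. Indeed, before time $\tau$ every particle is within $r/4$ of its starting point. Afterwards the targets are at least $2a$ from one another and at least $b-2\epsilon\ge2\epsilon$ from $X$. At time $T$ the evaders are within $r$ of their stations.

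There is $\delta>0$, independent of the path $X$, such that an evader stays within $\epsilon$ of $\phi_j$ whenever its unreflected driving path stays within $\delta$ of $\phi_j$. To see this, recall that reflection is continuous and commutes with time changes, and that the constant-speed geodesics on $[0,1]$ form a compact family. So we can choose $\delta\le\epsilon/3$ to make the error at most $\epsilon/3$ on $[0,\tau]$. After time $\tau$, the error is at most $\epsilon/3+2\delta$ until the next visit to $\partial\D$. No such visit occurs, because the target stays at least $3a$ from $\partial\D$.

The evaders are independent. By \eqref{eq:tube} and \eqref{eq:target}, there is therefore a constant $C'$ with
\[
q_{1,\epsilon}^{-4}\le C'\exp\bigl(18N\alpha^2/\tau+4N\eta^2\mathcal E_\epsilon\bigr).
\]
The right side has bounded expectation, by the Cauchy--Schwarz inequality, \eqref{eq:constants}, \eqref{eq:exit} and Lemma~\ref{lem:energy}.
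\end{proof}

\subsection{The coupling}

\begin{proof}[Proof of Theorem \ref{thm:foresight}]
Choose $\zeta\in(0,1/4)$ with $2\zeta/(1-2\zeta)^2<1/(2N^2)$. Choose $r$ so that the stations exist and $x_1,\dots,x_N$ are $r$-separated. The transition density at time $T$ is bounded. So we may also require that, conditionally on any one path, the endpoints fail to be $r$-separated with probability at most $\zeta$.

Let $B_\epsilon$ be the event that some two particles are at distance at most $\epsilon$ at some time in $[0,T]$. Independent particles with distinct starting points never meet, so $\Prob(B_\epsilon)$ decreases to $0$ with $\epsilon$. The events are closed, so their probabilities are upper semicontinuous in the starting configuration. By Dini's theorem, the convergence is uniform over $r$-separated configurations.

Let $G_i$ be the event $\Prob(B_\epsilon\mid X^i)\le\zeta$. On $G_i$ we have $q_{i,\epsilon}\ge1-2\zeta$, and $\Prob(G_i^c)\le\Prob(B_\epsilon)/\zeta$. Hence
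\[
\E\,\frac{1-q_{i,\epsilon}}{q_{i,\epsilon}^2}
\le\frac{2\zeta}{(1-2\zeta)^2}
+\bigl(\E\,q_{i,\epsilon}^{-4}\bigr)^{1/2}\bigl(\Prob(B_\epsilon)/\zeta\bigr)^{1/2}.
\]
By Proposition~\ref{prop:moment} and monotonicity in $\epsilon$, the last term tends to $0$ uniformly. So one value of $\epsilon$ satisfies \eqref{eq:criterion} for all $r$-separated starting configurations.

From each such configuration, Lemma~\ref{lem:weight} gives a coupling on $[0,T]$ that is $\epsilon$-separated throughout and ends $r$-separated. The series defining it depends measurably on the configuration. Concatenate these couplings. Given the joint past at time $kT$, each particle has the Brownian law on the next block, and therefore on all later blocks. This is the required coupling.
\end{proof}

\appendix

\section{Background}

We collect the standard facts used above.

A \emph{geodesic} is a shortest path, parametrized at unit speed unless stated otherwise. In a smooth domain, $d(x,y)/|x-y|\to1$ as $|x-y|\to0$. Local geodesics are $C^{1,1}$ curves with a uniform bound on $|\sigma''|$, so uniform convergence implies $C^1$ convergence. They are straight in the interior. At almost every time at which $\sigma$ lies in the boundary,
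\[
\sigma''=-\Hess\rho(\sigma',\sigma')\,\nu,\qquad \Hess\rho(\sigma',\sigma')\ge0 .
\]
See \cite{ABB87}. A smooth planar domain is locally \catzero\ \cite{ABB93}, so its universal cover is \catzero.

In a complete \catzero\ space, local geodesics are geodesics. They are determined by their endpoints and vary continuously with them. The distance between two constant-speed geodesics is a convex function. Nearest-point projection to a closed convex set is $1$-Lipschitz, and is constant along the geodesic from a point to its projection. Two lines at bounded distance bound a flat strip. In a group acting freely, properly and cocompactly by isometries, each nontrivial element translates a line, called an \emph{axis}. For all of this see \cite[Chapters II.1--II.6]{BH}.

A conformal map between smooth planar domains extends to a diffeomorphism of their closures. This is the Kellogg--Warschawski theorem \cite[Chapter 3]{Pom}.

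For a continuous path $w$ in $\R^n$ starting in a smooth domain $\D$, there is a unique \emph{reflected path}
\[
X_t=w_t+\int_0^t\nu(X_s)\,d\ell_s
\]
in $\D$, where $\ell$ is continuous and nondecreasing and grows only when $X\in\partial\D$. The map $w\mapsto X$ is continuous for uniform convergence on bounded intervals. It commutes with time changes, fixes paths that lie in $\D$, and does not increase the speed of an absolutely continuous path \cite{LS,Sai}. Reflected Brownian motion is obtained by taking $w$ to be a standard Brownian path.

Schilder's theorem \cite[Section 5.2]{DZ} and these properties give, for $G\subset\D$ relatively open and $A\subset\D$ closed,
\begin{equation}\label{eq:ld}
\begin{aligned}
\liminf_{t\to0}\,2t\log\Prob_x(X_t\in G)&\ge-d(x,G)^2,\\
\limsup_{t\to0}\,2t\log\Prob_x(X_t\in A)&\le-d(x,A)^2 .
\end{aligned}
\end{equation}
Apply the same theorem to the closed set of driving increments that move the reflected path by $\epsilon$ from some starting point. This gives
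\begin{equation}\label{eq:exit}
\sup_{x\in\D}\ \Prob_x\Bigl(\max_{s\le t}|X_s-x|\ge\epsilon\Bigr)\le C_\epsilon\,e^{-\epsilon^2/(4t)}\qquad(t>0).
\end{equation}
For a standard Brownian path $w$ and a Lipschitz path $\phi$ with the same starting point, the Cameron--Martin formula and Jensen's inequality give
\begin{equation}\label{eq:tube}
\Prob\Bigl(\max_{[0,T]}|w-\phi|\le\delta\Bigr)\ge
\exp\Bigl(-\tfrac12\int_0^T|\phi'|^2\Bigr)\,\Prob\Bigl(\max_{[0,T]}|w-w_0|\le\delta\Bigr).
\end{equation}

Reflected Brownian motion is a Feller process whose transition density satisfies a Gaussian upper bound on bounded time intervals \cite{BaH}. If $f$ is smooth with zero normal derivative, then $f(X_t)-\frac12\int_0^t(\operatorname{div}\nabla f)(X_s)\,ds$ is a martingale. In the collar, $\rho(X)$ is a one-dimensional reflected Brownian motion with bounded drift. So if $X_0\in\partial\D$, then $\rho(X_t)/\sqrt t$ converges in law, as $t\to0$, to the modulus of a standard normal variable. Let $\beta$ be the $3/2$ moment of that modulus. Then
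\begin{equation}\label{eq:moments}
\E|X_t-X_0|^2=O(t),\qquad \E\,\rho(X_t)^{3/2}=(\beta+o(1))\,t^{3/4}\quad\text{if }X_0\in\partial\D .
\end{equation}
The first estimate supplies the uniform integrability needed for the second.

For $n\ge2$, two independent reflected Brownian motions with distinct starting points never meet. While both are in the interior, their difference is a multiple of Brownian motion, which does not hit points. They are also never on the boundary together at a positive time. Indeed, by Girsanov's theorem, in the collar the law of $(\rho(X),\rho(Y))$ is locally absolutely continuous with respect to that of planar Brownian motion folded into a quadrant.

Finally, the laws of co-adapted couplings, with arbitrary initial distributions, form a weakly compact set. They are tight because their marginals are. They are characterized by the identities
\[
\E[\Phi\,f(X_{t+s})]=\E[\Phi\,(H_sf)(X_t)],\qquad
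\E[\Phi\,f(Y_{t+s})]=\E[\Phi\,(H_sf)(Y_t)].
\]
Here $H_s$ is the transition semigroup, $f$ is continuous, and $\Phi$ is a bounded continuous function of both paths up to time $t$. These identities survive weak limits by the Feller property. Countably many of them suffice, so the conditional law of the future of a co-adapted pair, given its past, is almost surely co-adapted.

\end{document}
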